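\documentclass[review]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\biboptions{sort&compress}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{Def}{Definition}
\newdefinition{rmk}{Remark}
\newdefinition{exa}{Example}
\newproof{pf}{Proof}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof For The Count Sketch Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhang and Li for the count sketch Kaczmarz method. A greedy step needs only one good row of the sketched matrix. We find such a row with a one-line second moment and a single use of the Cauchy--Schwarz inequality, and estimate no norm or singular value of the sketched matrix. The argument also improves the constant $(1-\varepsilon)^3/n$ in the convergence factor to $(1-\varepsilon)/{\rm rank}(A)$.
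\end{abstract}

\end{frontmatter}

\section{Introduction}
Let
\begin{equation}
\label{sys}
Ax=b
\end{equation}
be a consistent linear system with a nonzero matrix $A\in\mathbb{R}^{m\times n}$, where typically $m\gg n$. Each step of the Kaczmarz method \cite{Kaczmarz} projects the iterate onto the hyperplane defined by one equation. Strohmer and Vershynin \cite{SV} obtained a linear rate for a random choice of this equation. Choosing the farthest hyperplane instead gives the maximal weighted residual Kaczmarz (\texttt{MWRK}) method, whose rate is studied in \cite{Nutini,DuGao}.

In 2020, Zhang and Li \cite{ZL} introduced the count sketch Kaczmarz (\texttt{CSK}) method, which compresses (\ref{sys}) once by a count sketch $\mathbf{S}$ and then runs \texttt{MWRK}. Their main result \cite[Theorem 2]{ZL} is that a sketch with $O(n^2/(\delta\varepsilon^2))$ rows gives, with probability at least $1-2\delta$, the convergence factor
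\begin{equation}
\label{old}
1-\frac{(1-\varepsilon)^3}{n}\cdot\frac{\sigma_r^2(A)}{\|A\|_2^2}
\end{equation}
for the squared error, where $\sigma_r(A)$ is the least positive singular value of $A$. Their proof quotes from \cite{Woodruff} the subspace embedding property
\begin{equation}
\label{emb}
(1-\varepsilon)\|Ax\|_2^2\leq\|\mathbf{S}Ax\|_2^2\leq(1+\varepsilon)\|Ax\|_2^2\qquad(x\in\mathbb{R}^n),
\end{equation}
along with a comparison of the singular values of $\mathbf{S}A$ and $A$. For count sketch, property (\ref{emb}) originates with Clarkson and Woodruff \cite{CW}. The simplest proof of it that we know is the second moment calculation of Nelson and Nguyen \cite{NN} and Meng and Mahoney \cite{MM}.

In this paper, we keep the idea of taking a second moment, but aim it at what the greedy rule needs: for every direction, one row at a good angle to it. This is a statement about the sign of a single quadratic form, and we prove it by summing that form over the rows. The resulting proof uses nothing beyond elementary linear algebra and Markov's inequality, and gives a smaller factor than (\ref{old}).

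Section \ref{sec2} recalls the method, proves the theorem, and compares the argument with the earlier ones. Section \ref{sec3} contains two examples, which the proof does not depend on.

\section{The \texttt{CSK} method and its convergence}\label{sec2}
We write $A^{(i)}$ for row $i$ of a matrix $A$ (entry $i$ of a vector), ${\rm R}(A)$ for its range, $A^\dag$ for its pseudoinverse, and $\|A\|_2$, $\|A\|_F$ for its spectral and Frobenius norms. The rank of the matrix in (\ref{sys}) is denoted by $r$.

The sketch is the standard one from \cite{CCF,TZ}.

\begin{Def}
\label{def}
Let $h(1),\ldots,h(m)$ be uniform on $\{1,\ldots,d\}$ and let $\xi_1,\ldots,\xi_m$ be uniform on $\{-1,1\}$, all independent. The count sketch $\mathbf{S}\in\mathbb{R}^{d\times m}$ has the entry $\xi_j$ in position $(h(j),j)$ for each $j$, and zeros elsewhere.
\end{Def}

The method of \cite{ZL} reads as follows.

\begin{alg}
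\label{alg}
Draw $\mathbf{S}$ and form $\widetilde A=\mathbf{S}A$ and $\widetilde b=\mathbf{S}b$. Starting from $x_0$, repeat for $k=0,1,2,\ldots$
\[
i_k\in\arg\max_{i}\frac{|\widetilde b^{(i)}-\widetilde A^{(i)}x_k|}{\|\widetilde A^{(i)}\|_2},
\qquad
x_{k+1}=x_k+\frac{\widetilde b^{(i_k)}-\widetilde A^{(i_k)}x_k}{\|\widetilde A^{(i_k)}\|_2^2}(\widetilde A^{(i_k)})^T.
\]
\end{alg}

\begin{rmk}
A zero row of $\widetilde A$ is the equation $0=0$ and is left out of the maximum. If $\widetilde A=0$, the iterate does not move. Ties may be broken in any way.
\end{rmk}

We first show that every direction has a good row.

\begin{lem}
\label{lem}
Let $U\in\mathbb{R}^{m\times r}$ have orthonormal columns, let $0<\delta,\varepsilon<1$ and $d\geq r^2/(\delta\varepsilon^2)$, and let $w_1^T,\ldots,w_d^T$ be the rows of $\mathbf{S}U$. With probability at least $1-2\delta$, for every unit vector $y\in\mathbb{R}^r$ there is an index $i$ such that
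\begin{equation}
\label{good}
(w_i^Ty)^2>\frac{1-\varepsilon}{r}\,\|w_i\|_2^2.
\end{equation}
\end{lem}

\begin{pf}
The rows $u_j^T$ of $U$ satisfy $\sum_j u_ju_j^T=I$ and $\sum_j\|u_j\|_2^2=r$. Since $w_i=\sum_{j:\,h(j)=i}\xi_ju_j$, we have
\[
\sum_{i=1}^d w_iw_i^T=I+M+M^T,\qquad\mbox{where}\quad M=\sum_{j<l}\xi_j\xi_l\,\mathbf{1}_{\{h(j)=h(l)\}}\,u_ju_l^T.
\]
The products $\xi_j\xi_l$ with $j<l$ are orthonormal random variables independent of $h$, and $h(j)=h(l)$ has probability $1/d$. Hence
\begin{equation}
\label{moment}
\mathbb{E}\|M\|_F^2=\frac1d\sum_{j<l}\|u_j\|_2^2\|u_l\|_2^2\leq\frac{r^2}{2d}\leq\frac{\delta\varepsilon^2}{2}.
\end{equation}
By Markov's inequality, $\|M\|_F<\varepsilon/2$ with probability at least $1-2\delta$.

On this event, take any unit vector $y$ and put $Q=yy^T-\frac{1-\varepsilon}{r}I$. Then $\tr Q=\varepsilon$ and $\|Q\|_F^2=1-(1-\varepsilon^2)/r\leq1$, so the Cauchy--Schwarz inequality gives
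\begin{equation}
\label{key}
\sum_{i=1}^d w_i^TQw_i=\tr Q+2\tr(QM)\geq\varepsilon-2\|M\|_F>0.
\end{equation}
Thus $w_i^TQw_i>0$ for some $i$, which is (\ref{good}). \qed
\end{pf}

\begin{thm}
\label{thm}
Let $0<\delta,\varepsilon<1$, let $\mathbf{S}$ be a count sketch with $d\geq r^2/(\delta\varepsilon^2)$ rows, and put $x_\star=A^\dag b$. With probability at least $1-2\delta$, for all $x_0\in{\rm R}(A^T)$ and all $k\geq0$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}
\label{new}
\|x_{k+1}-x_\star\|_2^2\leq\left(1-\frac{1-\varepsilon}{r}\cdot\frac{\sigma_r^2(A)}{\|A\|_2^2}\right)\|x_k-x_\star\|_2^2.
\end{equation}
In particular, the same holds with the factor (\ref{old}) whenever $d\geq n^2/(\delta\varepsilon^2)$.
\end{thm}

\begin{pf}
Let the columns of $U$ be an orthonormal basis of ${\rm R}(A)$, and fix a sketch for which the conclusion of Lemma \ref{lem} holds. Put $e=x_k-x_\star$, so that $\widetilde Ax_k-\widetilde b=\widetilde Ae$. If $e=0$, the iterate does not move, so assume $e\neq0$. The vectors $x_0$, $x_\star$ and all the steps lie in ${\rm R}(A^T)$. Therefore so does $e$, and $\|Ae\|_2\geq\sigma_r(A)\|e\|_2>0$.

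Choose $i$ as in (\ref{good}) for the unit vector $y=U^TAe/\|Ae\|_2$. From $A=UU^TA$ we get $\widetilde A^{(i)}=w_i^TU^TA$, and so
\[
\widetilde A^{(i)}e=(w_i^Ty)\,\|Ae\|_2\neq0,\qquad\|\widetilde A^{(i)}\|_2\leq\|w_i\|_2\|A\|_2.
\]
The greedy step is at least as long as the step that row $i$ would give:
\[
\|x_{k+1}-x_k\|_2^2\geq\frac{|\widetilde A^{(i)}e|^2}{\|\widetilde A^{(i)}\|_2^2}
\geq\frac{(w_i^Ty)^2}{\|w_i\|_2^2}\cdot\frac{\|Ae\|_2^2}{\|A\|_2^2}
\geq\frac{1-\varepsilon}{r}\cdot\frac{\sigma_r^2(A)}{\|A\|_2^2}\,\|e\|_2^2.
\]
Since $x_{k+1}$ is the orthogonal projection of $x_k$ onto a hyperplane through $x_\star$, we have $\|x_{k+1}-x_\star\|_2^2=\|e\|_2^2-\|x_{k+1}-x_k\|_2^2$. This proves (\ref{new}). The last assertion follows from $r\leq n$ and $(1-\varepsilon)^3\leq1-\varepsilon$. \qed
\end{pf}

\begin{rmk}
The last assertion is \cite[Theorem 2]{ZL}, with the constant in $O(n^2/(\delta\varepsilon^2))$ equal to one. The event $\|M\|_F<\varepsilon/2$ does not involve $y$, so it does not matter that $x_k$ depends on $\mathbf{S}$. The proof uses only pairwise independence of the $h(j)$, four-wise independence of the signs, and independence of the signs from $h$.
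\end{rmk}

\begin{rmk}
The shortest earlier complete proof that we know combines \cite[Theorem 3]{NN} with the argument of \cite{ZL}, or with the rate for the greedy rule in \cite[Section 4.3]{Nutini} applied to $\mathbf{S}A$. The present proof simplifies both of its parts.

In the deterministic part, that route bounds the squared step below by $\|\mathbf{S}Ae\|_2^2/\|\mathbf{S}A\|_F^2$. It converts a Frobenius norm estimate into eigenvalue bounds to obtain (\ref{emb}), and then estimates the numerator and the denominator separately. In \cite{ZL}, the denominator also requires the singular value comparison and a union bound. Here the single line (\ref{key}) replaces these steps, because $Q$ carries the numerator and the denominator together. For the same reason, $1-\varepsilon$ is lost only once.

In the probabilistic part, \cite{NN} computes $\mathbb{E}\|U^T\mathbf{S}^T\mathbf{S}U-I\|_F^2$ entry by entry. Diagonal and off-diagonal entries are separate cases, and the latter produce cross terms whose sum has to be shown to be nonpositive. In $M$ each pair of indices occurs once, so (\ref{moment}) has no cases and no cross terms.
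\end{rmk}

\begin{rmk}
Several ingredients are borrowed. Applying Markov's inequality to the squared Frobenius error of the sketched Gram matrix is the idea of \cite{NN,MM}, and (\ref{moment}) is a triangular form of their estimate. In particular, our event also implies (\ref{emb}), although we do not use this. The use of orthogonal sign products in sketching goes back to Alon, Matias and Szegedy \cite{AMS}. Finding a good vector by summing a quadratic form over a family is a familiar device; see for example \cite{BSS}. The Pythagorean identity for one step and the invariance of ${\rm R}(A^T)$ are standard, and are used in the same way in \cite{ZL}. Our contribution is the reduction to Lemma \ref{lem} and its proof through $Q$.
\end{rmk}

\section{Examples}\label{sec3}
In both examples $n\geq3$ and $A=(I_n,\ 0)^T$, so the factor in (\ref{new}) is $1-(1-\varepsilon)/n$. The first example limits how far Theorem \ref{thm} can be improved.

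\begin{exa}
If $h(1),\ldots,h(n)$ are distinct, the nonzero rows of $\widetilde A$ are the coordinate vectors up to sign. From $x_0-x_\star=(1,\ldots,1)^T$, one step then multiplies the squared error by exactly $1-1/n$. So the constant $(1-\varepsilon)/r$ cannot be raised above $1/r$.

If two of these values coincide, $\widetilde A$ has a nonzero null vector, and the method stalls when $x_0-x_\star$ is that vector. This is the birthday obstruction used in \cite{NNlower}. It is avoided with probability at most $\exp(-n(n-1)/(2d))$. Hence, for $\delta\leq1/4$, the conclusion of Theorem \ref{thm} requires $d\geq n(n-1)/(8\delta)$.
\end{exa}

The second example shows that (\ref{new}) cannot be deduced from property (\ref{emb}) alone.

\begin{exa}
Let $y=n^{-1/2}(1,\ldots,1)^T$ and $G=(1+\varepsilon)I-2\varepsilon yy^T$, and replace the count sketch by the fixed matrix $\mathbf{S}=G^{1/2}A^T$. The eigenvalues of $G$ are $1\pm\varepsilon$, so (\ref{emb}) holds. Every row of $\widetilde A=G^{1/2}$ has squared norm $1+\varepsilon-2\varepsilon/n$, and $\widetilde Ay=\sqrt{1-\varepsilon}\,y$. From $x_0-x_\star=y$, one step therefore multiplies the squared error by
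\[
1-\frac{1-\varepsilon}{n+(n-2)\varepsilon}>1-\frac{1-\varepsilon}{n}.
\]
\end{exa}

\end{document}
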